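\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Bits}{\mathsf{Bits}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}
\allowdisplaybreaks

\begin{document}
\title{STRAND-SGD: The Optimal Trade-off between Iterations and Bits\\ in Decentralized Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

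\begin{abstract}
We determine, up to logarithmic factors, how many bits a network must exchange to find an $\epsilon$-stationary point of a smooth non-convex objective within $T$ iterations. We work on an arbitrary connected graph, under the relaxed variance and dissimilarity assumptions used by Singh, Data, George and Diggavi for SQuARM-SGD. For $n$ nodes and a model of large dimension $d$, the answer is $d\,\big(n+\kappa K+K^2\sigma_*^2/(\epsilon^2T)\big)$ bits. Here $K=L\Delta/\epsilon^2$ is the number of steps of gradient descent, $\sigma_*^2$ is the effective noise variance, and $\kappa$ is an explicit function of the graph and the heterogeneity level. Our algorithm, STRAND-SGD, attains this trade-off, and at its fastest setting it has the linear speedup that the SQuARM-SGD guarantee lacks under these assumptions. The lower bound is information-theoretic: it holds for every randomized algorithm, every encoding, and every event-triggering rule.
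\end{abstract}

\section{Introduction}
When devices train a model together over rate-limited links, they spend two resources: time and bits. Sparsification and quantization shorten messages, while local iterations and event-triggering make them less frequent. SQuARM-SGD \cite{squarm} combines all of these with momentum, building on CHOCO-SGD \cite{choco}. Its main theorem allows the gradient noise and the dissimilarity between nodes to grow with the gradient norm (Assumptions~\ref{a:var} and~\ref{a:dis} below, with constants $\sigma,M$ and $G,B$). After $T$ iterations, it bounds the mean squared gradient norm by
\begin{equation}\label{eq:squarm}
\cO\Big(\frac{\Delta+\sigma^2+(M^2+n)G^2}{\sqrt{nT}}\Big)+\cO\Big(\frac{nH^2}{T\delta^2\omega^3}\Big).
\end{equation}
Here $\Delta$ is the initial optimality gap, $H$ the number of local iterations, $\delta$ the spectral gap and $\omega$ the compression parameter. Other constants are suppressed.

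Two aspects of this result motivate our work. {\sf (i)} The leading term contains $\sqrt n\,G^2/\sqrt T$, so there is no speedup in $n$ on heterogeneous data. {\sf (ii)} It does not tell us how much communication can be saved. A better compressor or a better trigger might conceivably give the same accuracy in the same time with far fewer bits. In this paper we replace \eqref{eq:squarm} by a guarantee in both resources, and prove that it is nearly the best possible.

\paragraph{Our contributions.}
Let $K=L\Delta/\epsilon^2$ and $\sigma_*^2=\sigma^2+M^2G^2$. For any target speedup $P\in[1,n]$, STRAND-SGD\footnote{Short for Sampled, Tree-Routed And Nested Differences.} reaches accuracy $\epsilon$ in $\cO(K\sigma_*^2/(P\epsilon^2))$ iterations plus lower order terms. For constant $B$ it sends $\tO(d(n+K\kappa+KP))$ bits in the entire network (Theorem~\ref{thm:up}). It can also run with any compression operator. The parameter $\kappa$ (Definition~\ref{def:kappa}) is of order $n$ on a ring, $\sqrt n$ on a planar torus, and $\min\{\sqrt n,G/\epsilon\}$ on a hypercube, the last up to a logarithm.

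Our main contribution is the converse (Theorem~\ref{thm:low}). In high dimension, every algorithm that stops after $T$ iterations needs
\[
\widetilde\Omega\Big(d\Big(n+K\kappa+\frac{K^2\sigma_*^2}{\epsilon^2T}\Big)\Big)\quad\text{bits.}
\]
The last term persists when all nodes have the same data distribution and every bit is heard by the whole network. In particular, linear speedup costs $\widetilde\Theta(dK)$ bits per node: about one bit per coordinate for each step of gradient descent. No combination of compression, momentum, local iterations and triggering improves on this by more than logarithmic factors in the worst case.

\paragraph{Related work.}
The relaxed assumptions come from \cite{unified}. Since \cite{squarm}, linear speedup with arbitrary compression and no dissimilarity bound has been proved, under uniformly bounded variance, for MoTEF \cite{motef} and CED-EF \cite{cedef}. The latter has transient time $\cO(n^3/(\omega^4\delta^4))$. Nearly optimal numbers of rounds are known for uncompressed decentralized training \cite{lu} and for compressed training with a server \cite{neolithic}. In all these methods every node transmits in each of $\Omega(K/\omega)$ rounds, so with sparsification their guarantees amount to at least $ndK$ coordinates. The same is true of the guarantee for the variance-reduced token method of \cite{even}, whose cost per step is a hitting time. With a server, variance reduction lowers the factor $n$ to $\sqrt n$ \cite{spider,marina}. Theorem~\ref{thm:up} is polynomially below $ndK$ whenever $\kappa$ and $P$ are polynomially below $n$ and $K$ is large.

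The closest lower bound is due to Tyurin \cite{tyurin}, who characterizes the running time under per-link bandwidth limits. It applies to zero-respecting algorithms that choose the transmitted coordinates independently of the data, and he leaves general algorithms and compressors open. We remove both restrictions, for the total number of bits rather than for per-link bandwidth. Classical bit lower bounds for optimization \cite{tl,ka} and for mean estimation \cite{braverman,bho} are of order $nd$ up to logarithms, and lack the factor $K$.

We use several known ideas. Our estimator nests gradient differences \cite{spider,snvrg} along a binary tree in time, as in \cite{asi}. Our links use integer coding as in \cite{qsgd}, or repeated compression of residuals as in \cite{neolithic}. The hard function is a chain with smooth gates, in the tradition of \cite{carmon,arjevani}. Hiding each direction of a chain in many weakly correlated vectors, behind a normalized block of variables, is the dense weak hiding method of Peng, Tang and Jia \cite{peng}, who used it to count finite-sum oracle calls. Step~1 in the proof of Lemma~\ref{lem:guess} is the Fisher information argument of Barnes, Han and \"Ozg\"ur \cite{bho,bo}, combined with the log-Sobolev inequality as in \cite{aras}. Section~\ref{sec:prelim} explains what has to be added.

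\paragraph{Paper organization.}
Section~\ref{sec:setup} gives the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} collects tools. Theorems~\ref{thm:up} and~\ref{thm:low} are proved in Sections~\ref{sec:up} and~\ref{sec:low}, with some elementary details left to the appendices.

\section{Problem Setup and Our Algorithm}\label{sec:setup}
The network is a connected undirected graph on $\V=[n]$, $n\ge2$, with hop distance $\dist$ and diameter $D$. Node $i$ holds $f_i(x)=\E_{\xi_i}F_i(x,\xi_i)$, $x\in\R^d$, and the objective is $f=\frac1n\sum_if_i$. All nodes start at $0$, and $f(0)-\inf f\le\Delta$. They know the graph and the problem constants, and they share a random seed.

In each of $T$ iterations, a node may evaluate one stochastic gradient, with a fresh independent sample, at a point of its choice. After every $H$-th iteration it may send a finite bit string to each neighbor. Staying silent is free. A node's decisions may be arbitrary measurable functions of the seed, its own oracle answers, and what it has received and when. At the end, node $i$ outputs $x_i^{\rm out}$. The algorithm is \emph{$\epsilon$-accurate} if
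\[
\frac1n\sum_{i=1}^n\E\|\nabla f(x_i^{\rm out})\|^2\le\epsilon^2 .
\]
We write $\Bits$ for the expected total length of all strings on all links. To compare with \cite{squarm}, we also consider links on which each message is one output of a given compression operator.

\begin{definition}[Compression, \cite{stich}]
A possibly random map $\C:\R^d\to\R^d$ is a compression operator with parameter $\omega\in(0,1]$ if $\E\|x-\C(x)\|^2\le(1-\omega)\|x\|^2$ for all $x$. Different calls use independent randomness.
\end{definition}

\subsection{Our Algorithm: STRAND-SGD}
The algorithm uses the constants $L,\sigma,M,G,B$ of Section~\ref{sec:ass}. Put
\[
K=\frac{L\Delta}{\epsilon^2},\qquad \sigma_*^2=\sigma^2+M^2G^2,\qquad \Gamma=n+33K+B+M+\frac{\sigma+G}{\epsilon}.
\]
Replacing $f_i(x)$ by $(L/\epsilon^2)f_i(\epsilon x/L)$ makes $L=\epsilon=1$ and $\Delta=K$, and divides $\sigma$ and $G$ by $\epsilon$. \emph{We use these units in the algorithm and in all proofs.} For a large absolute constant $C_*$ and a target speedup $P\in[1,n]$, set
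\begin{equation}\label{eq:par}
\begin{gathered}
N=\lceil32K\rceil,\quad J=\lceil\log_2N\rceil,\quad m=C_*(G^2+B^2),\quad\lambda=(J+1)^2B^2,\quad\zeta=\Gamma^{-C_*},\\
\tau_\ell=C_*(J+1)2^\ell,\qquad b_\ell=1+\Big\lfloor\frac{C_*}{P}\big(2^{\ell/2}\sigma_*^2+(J+1)^22^\ell M^2B^2\big)\Big\rfloor .
\end{gathered}
\end{equation}
A vector $v$ crosses a link in one of two ways.
\begin{itemize}
\item \emph{Rounding.} Round each coordinate to a multiple of $\zeta/\sqrt d$ and use an Elias code. An integer $k$ costs $\cO(\log(2+|k|))$ bits, so by concavity $v$ costs $\cO(d\log(2+\|v\|/\zeta))$ bits.
\item \emph{A given operator $\C$.} Start from $\hat v=0$. In each of $\lceil\frac2\omega\ln\frac1\zeta\rceil$ rounds, send $\C(v-\hat v)$, which both ends add to $\hat v$.
\end{itemize}
In both cases the received vector satisfies
\begin{equation}\label{eq:link}
(\E\|\hat v-v\|^2)^{1/2}\le\zeta(1+\|v\|).
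\end{equation}
Lemma~\ref{lem:sample} constructs a root $o$, a set $\V^\circ$ containing most nodes, and a routine $\textsc{Sample}(\tau)$. The routine uses the shared seed to draw weights $a_i\ge0$ and a tree joining their support to $o$. A larger $\tau$ gives a more accurate and more expensive sample.

\begin{algorithm}[t]
\caption{STRAND-SGD}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $x_0=0$ at the root $o$; parameters as in \eqref{eq:par}.
\FOR{$k=0$ {\bf to} $N-1$}
\IF{$k=0$}
\STATE Set the level $\ell=J$ and $a_i=\frac1n\mathbf 1\{i\in\V^\circ\}$. Use a breadth-first spanning tree. Below, omit $x_{k'}$ and read $g_i'=v_{k'}=0$.
\ELSE
\STATE Let the level $\ell$ be the largest integer with $2^\ell\mid k$, and let $k'=k-2^\ell$.
\STATE Draw weights $(a_i)$ and a tree by an independent call to $\textsc{Sample}(\tau_\ell)$.
\ENDIF
\STATE Pass $x_k$ and $x_{k'}$ down the tree.
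\STATE Each node with $a_i>0$ averages $b_\ell$ stochastic gradients at each received point, obtaining $g_i$ and $g_i'$.
\STATE Add the vectors $a_i(g_i-g_i')$ up the tree. Let $\hat s$ be the sum obtained by the root.
\STATE $v_k=v_{k'}+\hat s$, \quad $x_{k+1}=x_k-v_k/2$.
\ENDFOR
\STATE Pass a uniformly random one of $x_0,\dots,x_{N-1}$ down a breadth-first spanning tree. Each node outputs its copy.
\end{algorithmic}
\end{algorithm}

\paragraph{Difference from SQuARM-SGD \cite{squarm}:}
Algorithm~\ref{alg} uses the same links, oracles and compression operators, but it routes along trees instead of gossiping, and it uses no momentum. It therefore needs to know the topology, whereas SQuARM-SGD needs only local weights and spectral information. Nodes outside the current tree are silent. Most steps use a small tree to correct the gradient estimate over a short time span, and larger trees are used rarely.

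\section{Main Results}\label{sec:main}
The letters $c,C$ denote positive absolute constants, and $\tO$ hides powers of $\log\Gamma$.

\subsection{Convergence and Communication with Relaxed Assumptions}\label{sec:ass}
\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.\footnote{This is the form in which smoothness is used in the proofs of \cite{squarm}.}
\end{assumption}
\begin{assumption}[Bounded Variance]\label{a:var}
Stochastic gradients are unbiased, and their variances $\sigma_i^2(x)=\E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2$ satisfy $\frac1n\sum_i\sigma_i^2(x_i)\le\sigma^2+\frac{M^2}n\sum_i\|\nabla f_i(x_i)\|^2$ for all $x_1,\dots,x_n$.
\end{assumption}
\begin{assumption}[Bounded Gradient Dissimilarity]\label{a:dis}
For some $G\ge0$ and $B\ge1$, we have $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ for all $x$.
\end{assumption}

\begin{definition}[Spread]\label{def:kappa}
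Let $\mathcal B(i,r)=\{j:\dist(i,j)<r\}$. A triple $(U,r,s)$, with $\emptyset\ne U\subseteq\V$, integer $r\ge1$ and real $s\ge2$, is \emph{spread} if $|\mathcal B(i,r)\cap U|\le|U|/s$ for all $i\in U$. For $m\ge2$,
\[
\kappa_m=\max\Big\{r\,\frac{|U|}n\sqrt s\ :\ (U,r,s)\text{ is spread and }s\le m\frac{|U|}{n}\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a:smooth}--\ref{a:dis} hold, let $\epsilon^2\le L\Delta$ and $P\in[1,n]$, and put $m=C_*(G^2/\epsilon^2+B^2)$. STRAND-SGD is $\epsilon$-accurate. With rounding, it uses
\[
T=\cO\Big(\frac{K\sigma_*^2}{P\epsilon^2}\Big)+\tO\Big(K\Big(\frac{M^2B^2}{P}+HD\Big)\Big),\qquad
\Bits=\tO\big(d\,(n+KB^2\kappa_m+KP)\big).
\]
With any compression operator of parameter $\omega$, the bound on $T$ holds with $HD/\omega$ in place of $HD$, and the expected number of compressed messages is $\tO\big((n+KB^2\kappa_m+KP)/\omega\big)$.
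\end{theorem}

\subsection{A Lower Bound for All Algorithms}
\begin{theorem}\label{thm:low}
Fix any connected graph, any $H,T\ge1$, and constants with $K\ge C$, $G\ge C\epsilon$ and $d\ge CK\ln(nTK)$. Suppose an algorithm with $T$ iterations is $\epsilon$-accurate on every instance in $\R^d$ that satisfies Assumptions~\ref{a:smooth}--\ref{a:dis} with $B=1$ and has initial gap at most $\Delta$. Then $T\ge cK\sigma_*^2/(n\epsilon^2)$, and in the worst case over these instances
\begin{equation}\label{eq:low}
\Bits\ \ge\ \frac{c\,d}{\ln(nT)}\Big(n+\frac{K\,\kappa_{cG^2/\epsilon^2}}{\ln n}+\frac{K^2\sigma_*^2}{\epsilon^2T}\Big).
\end{equation}
Moreover, if $T\le cK\sigma^2/\epsilon^2$, then $\Bits\ge cdK^2\sigma^2/(\epsilon^2T\ln(nT))$ already for identical objectives and oracles ($G=M=0$), even if every string reaches all nodes and is charged once.
\end{theorem}

The condition in the last sentence says that the network must be faster than a single node. Without it, identical nodes have no need to communicate.

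\subsection{Effects of parameters on convergence}
\paragraph{Linear speedup.}
A graph that supports a mixing matrix of spectral gap $\delta$ has $D=\cO(\delta^{-1/2}\log n)$, because a Chebyshev polynomial of that degree in the matrix has only positive entries. So $P=n$ improves \eqref{eq:squarm} to
\[
\cO\Big(\sqrt{\frac{L\Delta(\sigma^2+M^2G^2)}{nT}}\Big)+\tO\Big(\frac{L\Delta}{T}\Big(\frac{M^2B^2}n+\frac H{\omega\sqrt\delta}\Big)\Big).
\]
At this endpoint the method behaves much like minibatch SGD with an accurate all-reduce. What Theorem~\ref{thm:low} adds is that its cost, $\tO(d\sqrt{nTL\Delta}/\sigma_*)$ bits per node on average, is unavoidable, and so is the term $M^2G^2$.

\paragraph{The trade-off.}
Let $B$ be constant and $G\ge CB\epsilon$, so that $M^2B^2\le\sigma_*^2/\epsilon^2$. Suppose $T$ exceeds $K(\sigma_*^2/(n\epsilon^2)+HD)$ by a polylogarithmic factor. Choosing $P$ of order $\max\{1,K\sigma_*^2/(\epsilon^2T)\}$, up to such a factor, matches \eqref{eq:low} term by term. Equivalently, apart from the latency term and the start-up cost $nd$, the optimal error is, up to logarithms,
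\[
\epsilon^2\ \approx\ \sqrt{\frac{L\Delta\sigma_*^2}{nT}}+\Big(\frac{d\,L^2\Delta^2\sigma_*^2}{T\cdot\Bits}\Big)^{1/3}+\frac{d\,L\Delta\,\kappa}{\Bits},
\]
with $\kappa$ evaluated at $m\asymp G^2/\epsilon^2$.

\paragraph{The graph.}
We have $\kappa_m=\kappa_n$ for $m\ge n$, and $\sqrt m\le\kappa_m\le D\sqrt m$ for $m\le n$. On a vertex-transitive graph whose closed balls of radius $t$ have $V(t)$ nodes,
\begin{equation}\label{eq:trans}
\kappa_m\asymp\max_{0\le t\le D}\,(t+1)\sqrt{\min\{m,n/V(t)\}};
\end{equation}
see Appendix~\ref{app:a}. For $m\le n$ this gives $n$ on a ring, $n^{1/k}m^{1/2-1/k}$ on a torus of fixed dimension $k\ge2$, and $\sqrt m$ on a complete graph.

\paragraph{What is not matched.}
The two theorems evaluate $\kappa_m$ at indices that differ by a constant factor. This changes $\kappa_m$ by at most a constant if the graph is vertex-transitive or if $G/\epsilon\ge C\sqrt n$. Otherwise the bounds match after rescaling $G$ by a constant. We do not claim that the factor $B^2$, the terms $M^2B^2/P$ and $HD$ in the running time, or the logarithms are optimal.

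\section{Preliminaries}\label{sec:prelim}
Let $\Lambda=1+\lfloor\log_2n\rfloor$. A \emph{scale} is a power of two in $[1,D]$, so there are at most $\Lambda$ scales. A set is \emph{$r$-separated} if its pairwise distances are at least $r$. Let $\St(S)$ be the least number of edges of a connected subgraph containing $S$. Walking around an optimal tree shows that
\begin{equation}\label{eq:euler}
rk\le2\,\St(S)\quad\text{if $S$ contains an $r$-separated set of size $k\ge2$.}
\end{equation}
The next two propositions are proved in Appendix~\ref{app:a}.

\begin{proposition}[Shallow trees]\label{prop:tree}
Let $o\in S\subseteq\V$, and let $N_r$ be the largest size of an $r$-separated subset of $S$ containing $o$. Some tree rooted at $o$ contains $S$, has depth at most $4D$, and has at most $\sum_{\text{scales }r}2r(N_r-1)\le4\Lambda\,\St(S)$ edges.
\end{proposition}

\begin{proposition}[Errors along a tree]\label{prop:link}
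Let \eqref{eq:link} hold with $n\zeta\le1$. If $x$ is passed down a tree, each copy has root-mean-square error at most $2n\zeta(1+\|x\|)$. If vectors $y_i$ are added up a tree and $\Sigma=n+\sum_i\|y_i\|$, then each transmitted vector has root-mean-square norm at most $3\Sigma$, and the sum has root-mean-square error at most $3n\zeta\Sigma$.
\end{proposition}

\begin{fact}\label{fact}
{\sf (i)} If $h$ is uniform on the unit sphere of $\R^q$, $\|y\|\le1$ and $t>0$, then $\Pr(\ip hy\ge t)\le e^{-qt^2/2}$ \cite{ball}. The same bound holds for $h\sim\mathcal N(0,I_q/q)$, and such an $h$ has norm in $[7/8,9/8]$ except with probability $2e^{-cq}$.
{\sf (ii)} (Log-Sobolev inequality \cite{gross}.) For $\theta\sim\mathcal N(0,I_p/p)$ and smooth bounded $g>0$, we have $\E\big[g(\theta)\ln\frac{g(\theta)}{\E g}\big]\le\frac1{2p}\E\frac{\|\nabla g(\theta)\|^2}{g(\theta)}$.
\end{fact}

\paragraph{Technical Challenges:}
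The usual hard functions give each of their $K$ stages its own block of coordinates. A stage then involves only $d/K$ coordinates, which loses a factor $K$ when counting bits. We make all stages hide their secret in the \emph{same} block, of dimension at least $d/2$. A separate low-dimensional chain acts as a clock that selects the current secret, and the hand-over must not create stationary points. We then show that each stage is a new distributed mean estimation problem. Existing estimation bounds do not apply directly, because the algorithm decides how long a stage lasts, and because any one node may finish it using private samples that it never transmits. For the upper bound, the difficulty is to draw one sample of nodes that is representative, contains enough workers for speedup $P$, and is cheap to connect on an irregular graph.

\section{The Upper Bound: Proof of Theorem~\ref{thm:up}}\label{sec:up}
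\subsection{Proof Outline of Theorem~\ref{thm:up}}
The proof rests on two lemmas. The first concerns only the graph.

\begin{lemma}\label{lem:sample}
Let $m\ge2$, $\lambda\ge1$ and $P\in[1,n]$. There are $o\in\V^\circ\subseteq\V$, with $|\V\setminus\V^\circ|\le n/m$, such that for every $\tau\ge1$ one can draw weights $a_i\ge0$ supported on $\V^\circ$ with the following properties.
\begin{itemize}
\item[\sf (i)] $\sum_ia_i\le1$ always, and $\E a_i^2\le2/(nP)$ for each $i$.
\item[\sf (ii)] For all fixed vectors $z_1,\dots,z_n$,
\[
\E\Big\|\sum_{i\in\V^\circ}\Big(a_i-\frac1n\Big)z_i\Big\|^2\le\frac{\max_i\|z_i\|^2}{\tau^2}+\frac{\frac1n\sum_i\|z_i\|^2}{\lambda(m+\tau)} .
\]
\item[\sf (iii)] The support lies in a tree rooted at $o$, of depth at most $4D$ and expected size $\cO(\Lambda^6\lambda\tau\kappa_m+\Lambda^2P)$.
\end{itemize}
\end{lemma}

Define
\[
A=\sum_{k<N}\E\|\nabla f(x_k)\|^2,\quad Y=\sum_{k<N}\E\|v_k\|^2,\quad\mathcal E=\sum_{k<N}\E\|v_k-\nabla f(x_k)\|^2,\quad Z=N+A+Y .
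\]
All second moments here are finite, by induction on $k$.

\begin{lemma}\label{lem:track}
If $C_*$ is large enough, then $\mathcal E\le Z/8$. Every transmitted vector has second moment $\cO(\Gamma^5Z)$.
\end{lemma}

\paragraph{Accuracy.}
Smoothness gives $f(x_{k+1})\le f(x_k)-\frac14\|\nabla f(x_k)\|^2-\frac18\|v_k\|^2+\frac14\|v_k-\nabla f(x_k)\|^2$. Summing, $A+Y/2\le4K+\mathcal E\le N/8+Z/8$. Hence $\frac78A+\frac38Y\le N/4$, so $A\le2N/7$ and $Z\le2N$. Also
\begin{equation}\label{eq:x}
\E\|x_k\|^2\le NY/4 ,
\end{equation}
because $x_k=-\frac12\sum_{j<k}v_j$. By Proposition~\ref{prop:link}, $\E\|\nabla f(x_i^{\rm out})\|^2\le2A/N+\cO(\zeta^2\Gamma^3Z)\le1$.

\paragraph{Iterations.}
At most $2N/2^\ell$ steps have level $\ell$. Sampling therefore takes
\[
\sum_{\ell=0}^J\frac{4Nb_\ell}{2^\ell}=\cO\Big(N+\frac{N\sigma_*^2}P+\frac{N(J+1)^3M^2B^2}P\Big)
\]
iterations. Each step, and the final broadcast, also needs $\cO(D)$ consecutive hops. A hop takes $H$ iterations with rounding and $\tO(H/\omega)$ with $\C$.

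\paragraph{Bits.}
By Lemma~\ref{lem:sample}{\sf(iii)}, the expected number of vectors that cross a link is
\[
\cO(n)+\sum_{\ell<J}\frac N{2^\ell}\,\cO(\Lambda^6\lambda\tau_\ell\kappa_m+\Lambda^2P)=\tO(n+KB^2\kappa_m+KP).
\]
With $\C$, each costs $\tO(1/\omega)$ messages. With rounding, use $\ln(2+\|v\|/\zeta)\le\ln(2\Gamma^5/\zeta)+\|v\|/\Gamma^5$. Indexing transmissions by step, node and phase, there are $\cO(\Gamma^2)$ possible ones, each with $\E\|v\|=\cO(\Gamma^3)$. So the terms $\|v\|/\Gamma^5$ contribute $\cO(d)$ bits in total, and the other term contributes $\cO(d\log\Gamma)$ per vector. This proves Theorem~\ref{thm:up}, given the lemmas.

\subsection{Proof of Lemma~\ref{lem:sample}}
Write $\kappa=\kappa_m$, and call $|U|/n$ the \emph{mass} of $U$.

\paragraph{Step 1: the root.}
Let $r_0\ge1$ be the least radius of a closed ball with more than $n/2$ nodes, and let $o$ be the center of such a ball. The triple $(\V,r_0,2)$ is spread, so $r_0\le\kappa$. Let $k(t)$ count the nodes at distance at least $t$ from $o$. Let $t^*$ be the largest integer with $k(t^*)\ge n/m$, and put $\V^\circ=\{i:\dist(o,i)\le t^*\}$. Then $|\V\setminus\V^\circ|<n/m$.

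For an integer $t\in[2r_0,t^*]$ we have $k(t)<n/2$. Let $U$ consist of these $k(t)$ nodes and of $k(t)$ nodes of the ball. Then $(U,t-r_0,2)$ is spread and $2\le m|U|/n$, so $\kappa\ge tk(t)/n$. For $t<2r_0$ we have $tk(t)/n\le2\kappa$ directly. Consequently
\begin{equation}\label{eq:tail}
|\{i\in\V^\circ:\dist(o,i)>t\}|\le2\kappa n/t\qquad\text{for all real }t>0 .
\end{equation}

\paragraph{Step 2: classes that are cheap to connect.}
We claim that each nonempty $U\subseteq\V^\circ$, of mass $\phi$, has a subset $U'$ with $|U'|>|U|/2$ such that
\begin{equation}\label{eq:class}
\St(S\cup\{o\})=\cO(\Lambda^3)\,\frac\kappa\phi\Big(\sqrt s+\frac s{\sqrt{\max\{1,\phi m\}}}\Big)\quad\text{whenever }S\subseteq U',\ |S|\le s .
\end{equation}
Let $\alpha=1/(4\Lambda)$. For each scale $r$, let $\nu_r$ be the $\lceil\alpha|U|\rceil$-th smallest of the numbers $|\mathcal B(i,r)\cap U|$, $i\in U$. Remove every $i$ with $|\mathcal B(i,r)\cap U|<\nu_r$ for some scale $r$; these are fewer than $|U|/4$ nodes. Also remove the nodes farther than $8\kappa/\phi$ from $o$; by \eqref{eq:tail} these are at most $|U|/4$. Let $U'$ be what remains.

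Apply Proposition~\ref{prop:tree} to $S\cup\{o\}$. Only scales $r\le8\kappa/\phi$ contribute, and $N_r-1\le s$. This proves \eqref{eq:class} if $\phi m<1$. Otherwise fix such a scale, and put $r'=\max\{1,r/2\}$, $s_r=\alpha|U|/\nu_{r'}$ and $s'=\min\{s_r,\alpha\phi m\}$. The balls $\mathcal B(i,r')$ around an $r$-separated subset of $U'$ are disjoint, and each contains at least $\nu_{r'}$ nodes of $U$. Hence $N_r-1\le\min\{s,s_r/\alpha\}$.

We also have $r\le12\kappa/(\alpha\phi\sqrt{s'})$. If $s'<2$, this follows from $r\le8\kappa/\phi$. If $s'\ge2$, let $W=\{i\in U:|\mathcal B(i,r')\cap U|\le\nu_{r'}\}$. Then $|W|\ge\alpha|U|$, the triple $(W,r',s')$ is spread, and $s'\le m|W|/n$. Thus $\kappa\ge r'\alpha\phi\sqrt{s'}$, which gives the bound again.

If $s'=s_r$, use $N_r-1\le\sqrt{ss_r/\alpha}$. If $s'=\alpha\phi m$, use $N_r-1\le s$. In both cases
\[
r(N_r-1)\le12\,\alpha^{-3/2}\,\frac\kappa\phi\,\max\Big\{\sqrt s,\frac s{\sqrt{\phi m}}\Big\},
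\]
and summing over scales proves \eqref{eq:class}. Applying the claim repeatedly to the remaining nodes partitions $\V^\circ$ into at most $\Lambda$ \emph{classes}. The right side of \eqref{eq:class} decreases in $\phi$, so each class satisfies \eqref{eq:class} with $\phi$ equal to its own mass.

\paragraph{Step 3: the weights.}
Fix a closed walk of length $2(n-1)$ through all nodes, and order each class cyclically by first visit. Treat the classes independently. A class $U$ of mass $\phi$ gets weight zero if $\phi\tau\le1/(2\Lambda)$. Otherwise let
\[
s=\big\lceil\min\{2\Lambda\phi^2\tau^2,\ \lambda\phi(m+\tau)\}\big\rceil,\qquad w=\lceil\phi P/s\rceil\le|U| .
\]
Draw $s$ independent \emph{windows}, each consisting of $w$ consecutive nodes of $U$ with a uniform starting node. Let $a_i$ be $\phi/(sw)$ times the number of windows containing $i$.

That number is binomial with parameters $s$ and $w/|U|$. Hence $\E a_i=1/n$ and $\E a_i^2\le n^{-2}(1+|U|/(sw))\le2/(nP)$. The weights of the class add up to $\phi$. This proves {\sf(i)}.

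The classes with weight zero have total mass at most $1/(2\tau)$, so the squared bias in {\sf(ii)} is at most $\max_i\|z_i\|^2/(4\tau^2)$. By Jensen's inequality within a window, any other class has variance at most
\[
\frac{\phi^2}{s|U|}\sum_{i\in U}\|z_i\|^2\le\frac{\max_i\|z_i\|^2}{2\Lambda\tau^2}+\frac{\frac1n\sum_{i\in U}\|z_i\|^2}{\lambda(m+\tau)} .
\]
Summing over classes proves {\sf(ii)}.

For {\sf(iii)}, put $u=\phi\tau>1/(2\Lambda)$. Then $\sqrt s\le1+\sqrt{2\Lambda}\,u$, and
\[
s\le1+\min\{2\Lambda u^2,\lambda\phi m\}+\lambda u\le1+u\sqrt{2\Lambda\lambda\phi m}+\lambda u .
\]
So the bracket in \eqref{eq:class} is $\cO(\Lambda\lambda u)$, and $\cO(\Lambda^4\lambda\tau\kappa)$ edges join the starting nodes to $o$. Each window is connected by a piece of the closed walk, of expected length at most $(w-1)\,2n/|U|\le2P/s$. Summing over windows and classes, and applying Proposition~\ref{prop:tree}, proves {\sf(iii)}. \qed

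\subsection{Proof of Lemma~\ref{lem:track}}
In this proof the constants in $\cO(\cdot)$ do not depend on $C_*$. Let $f^\circ=\frac1n\sum_{i\in\V^\circ}f_i$. By Cauchy--Schwarz and Assumption~\ref{a:dis}, $\|\nabla f-\nabla f^\circ\|^2\le(G^2+B^2\|\nabla f\|^2)/m$. The error made in step $k$ is
\[
e_k=v_k-v_{k'}-\big(\nabla f^\circ(x_k)-\nabla f^\circ(x_{k'})\big),
\]
where terms with $k'$ are absent for $k=0$. Thus $v_k-\nabla f^\circ(x_k)=e_k+e_{k'}+e_{k''}+\dots+e_0$. The steps in this sum have distinct levels, and a step of level $\ell$ occurs in at most $2^\ell$ such sums. Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\sqrt{\mathcal E}\le\sqrt{Z/C_*}+\sum_{\ell=0}^J\sqrt{[e]_\ell},\qquad\text{where }[e]_\ell=2^\ell\sum_{k\text{ of level }\ell}\E\|e_k\|^2 .
\end{equation}
Within a level, the indices $k,k'$ are all distinct and the intervals $[k',k)$ are disjoint. We split $e_k=e_k^{\rm s}+e_k^{\rm n}+e_k^{\rm c}$.

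\paragraph{Node sampling.}
Let $e_k^{\rm s}=\sum_{i\in\V^\circ}(a_i-\frac1n)(\nabla f_i(x_k)-\nabla f_i(x_{k'}))$, so $e^{\rm s}_0=0$. The weights are independent of the past, and $\|x_k-x_{k'}\|^2\le2^{\ell-2}\sum_{j=k'}^{k-1}\|v_j\|^2$. Lemma~\ref{lem:sample}{\sf(ii)} and Assumptions~\ref{a:smooth} and~\ref{a:dis} give
\[
[e^{\rm s}]_\ell\le\frac{4^\ell Y}{4\tau_\ell^2}+\frac{8NG^2+2^{\ell+1}B^2A}{\lambda(m+\tau_\ell)}=\cO\Big(\frac Z{C_*(J+1)^2}\Big).
\]

\paragraph{Gradient noise.}
Let $\tilde x_i,\tilde x_i'$ be the points received by node $i$, and let
\[
e_k^{\rm n}=\sum_ia_i\big(g_i-\nabla f_i(\tilde x_i)-g_i'+\nabla f_i(\tilde x_i')\big).
\]
Proposition~\ref{prop:link}, applied given the past and the tree, together with \eqref{eq:x} and $\sum_ia_i\le1$, yields
\begin{equation}\label{eq:copy}
\E\sum_ia_i\big(\|\tilde x_i-x_k\|^2+\|\tilde x_i'-x_{k'}\|^2\big)=\cO(\zeta^2\Gamma^3Z).
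\end{equation}
Let $c_i=\sup_x\big(\sigma_i^2(x)-M^2\|\nabla f_i(x)\|^2\big)$. Assumption~\ref{a:var} says that $\sum_ic_i\le n\sigma^2$. The function $\beta_i(x)=c_i+2M^2\|\nabla f_i(x)\|^2$ is nonnegative, and
\begin{equation}\label{eq:beta}
\sigma_i^2(\tilde x)\le\beta_i(x)+2M^2\|\tilde x-x\|^2,\qquad\frac1n\sum_i\beta_i(x)\le2\sigma_*^2+2M^2B^2\|\nabla f(x)\|^2 .
\end{equation}
Given the weights and the received points, the minibatch errors are independent and centered. So $\E\|e_k^{\rm n}\|^2=b_\ell^{-1}\E\sum_ia_i^2(\sigma_i^2(\tilde x_i)+\sigma_i^2(\tilde x_i'))$. By \eqref{eq:copy}, \eqref{eq:beta} and Lemma~\ref{lem:sample}{\sf(i)},
\[
[e^{\rm n}]_\ell=\cO\Big(\frac{N\sigma_*^2+2^\ell M^2B^2A}{Pb_\ell}+\zeta^2\Gamma^6Z\Big)=\cO\Big(\frac Z{C_*}\Big(2^{-\ell/2}+\frac1{(J+1)^2}\Big)+\zeta^2\Gamma^6Z\Big).
\]

\paragraph{Link errors.}
The remainder $e_k^{\rm c}$ has two parts. One comes from evaluating gradients at the received points, and its second moment is bounded by \eqref{eq:copy} up to a constant. The other is the error of the upward sum. By Jensen's inequality, Assumption~\ref{a:dis}, \eqref{eq:copy} and \eqref{eq:beta},
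\[
\E\Big(\sum_ia_i\|g_i-g_i'\|\Big)^2\le\E\sum_ia_i\|g_i-g_i'\|^2=\cO(\Gamma^5Z).
\]
With Proposition~\ref{prop:link} and \eqref{eq:x}, this proves the claim on transmitted vectors. It also gives $\E\|e_k^{\rm c}\|^2=\cO(\zeta^2\Gamma^7Z)$, so $[e^{\rm c}]_\ell=\cO(\zeta^2\Gamma^8Z)$.

Substituting the three bounds in \eqref{eq:mink} gives $\sqrt{\mathcal E}=\cO(C_*^{-1/2}+\zeta\Gamma^5)\sqrt Z$, which is at most $\sqrt{Z/8}$ for large $C_*$. \qed

\section{The Lower Bound: Proof of Theorem~\ref{thm:low}}\label{sec:low}
\subsection{A Chain That Reuses Its Coordinates}
Write $x=(y_0,y_1,\dots,y_Q)$, with a \emph{key block} $y_0\in\R^p$ and \emph{clock blocks} $y_1,\dots,y_Q\in\R^q$. In any dimension, let
\[
\pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad R(y)=\frac12(\|y\|-2)_+^2 .
\]
Fix smooth functions $\Phi,\Psi,\chi:\R\to[0,1]$ such that:
\begin{itemize}
\item $\Phi$ is nondecreasing, vanishes on $(-\infty,\frac18]$, and has $\Phi'\ge1$ on $[\frac14,\frac12]$;
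\item $\Psi$ is nondecreasing, vanishes on $(-\infty,\frac38]$, and equals $1$ on $[\frac12,\infty)$;
\item $\chi(0)=1$, and $\chi$ vanishes on $[\frac1{512},\infty)$.
\end{itemize}
Stage $j\in[Q]$ has a unit vector $h_j\in\R^q$, a \emph{key} $u_j\in\R^p$, and a \emph{hint} $w_j\in\R^p$. Set $z_0=1$, $z_j=\ip{h_j}{\pi(y_j)}$, and
\[
\Theta_j=\Psi(z_{j-1})\,\chi\Big(\sum_{k\ge j}\big(z_k-\tfrac14\big)_+^3\Big).
\]
For a large absolute constant $C_0$, define
\begin{equation}\label{eq:F}
F_w(x)=\sum_{k=0}^QR(y_k)-C_0\sum_{k=1}^Q\Phi(z_k)-\sum_{j=1}^Q\Theta_j\Big[\ip{w_j}{\pi(y_0)}+\Psi\big(\ip{u_j}{\pi(y_0)}\big)(1+z_j)\Big].
\end{equation}
The gate $\Theta_j$ selects the current stage. The hint pulls $y_0$ in a direction that equals the key on average. Once $y_0$ is aligned with the key, the direction $h_j$ becomes visible and the clock can advance. The global objective will be $F_u$, in which every hint equals its key. Note that $F_w$ is affine in $w$.

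For $j\le Q+1$, let $F_w^{[j]}$ be \eqref{eq:F} with $h_k$ and $u_k$ replaced by $0$ for all $k\ge j$. It depends only on $w_j$ and on the data of the stages before $j$, and $F_w^{[Q+1]}=F_w$.

\subsection{Proof Outline of Theorem~\ref{thm:low}}
We use four lemmas. The first records the properties of the chain and is proved in Appendix~\ref{app:b}.

\begin{lemma}\label{lem:hard}
Suppose $\frac34\le\|u_j\|\le\frac54$ for all $j$. Then:
\begin{itemize}
\item[\sf (i)] $\nabla F_w$ is $C(1+\max_j\|w_j\|)$-Lipschitz, and $F_u(0)-\inf F_u\le CQ$.
\item[\sf (ii)] For each $x$ there is a $j$, not depending on $w$, with $\|\nabla F_w(x)-\nabla F_u(x)\|\le C\|w_j-u_j\|$.
\item[\sf (iii)] If $z_Q<\frac14$, then $\|\nabla F_u(x)\|\ge\frac1{50}$.
\item[\sf (iv)] If $z_k<\frac18$ for all $k\ge j$ and $\ip{u_j}{\pi(y_0)}<\frac38$, then $F_w=F_w^{[j]}$ near $x$.
\end{itemize}
\end{lemma}

The second lemma bounds the cost of finding one key. In a \emph{guessing game}, $\theta\sim\mathcal N(0,I_p/p)$, and player $a$ holds $X_a=\theta+\sqrt{\rho/p}\,Z_a$, where each $Z_a$ is standard Gaussian and the family $(Z_a)$ is independent of $\theta$. A \emph{transcript} $\Pi$ is a function of $(X_a)$ with at most $e^\eta$ values, whose level sets are product sets. There are $g\ge1$ guesses in total. Each guess is a vector of norm at most $1$ that is a function of $\Pi$ and of one player's input. The players win if some guess $y$ has $\ip\theta y\ge\frac14$.

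\begin{lemma}\label{lem:guess}
Let $\rho\ge1600$ and $p\ge C\ln(2g)$. The players win with probability at most $0.1$ if {\sf (a)} the $Z_a$ are independent and $\eta\le c\rho p$, or {\sf (b)} the $Z_a$ are arbitrarily dependent and $\eta\le cp$.
\end{lemma}

Lemma~\ref{lem:stage}, stated in Section~\ref{sec:red}, extracts a guessing game from any accurate algorithm. The remaining lemma, proved in Appendix~\ref{app:b}, places the data on the graph.

\begin{lemma}\label{lem:groups}
For $m\ge2$ there are $s\ge2$ disjoint groups of $\mu n$ nodes each, at pairwise distance at least some integer $r\ge1$, with $\mu\ge1/(4m)$ and $r\mu s^{3/2}\ge\kappa_m/(91\ln n)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:guess}}
Let $\varphi_\theta$ be the density of $X_a$ given $\theta$, and let $\ell_a=\ln(\varphi_\theta(X_a)/\varphi_0(X_a))$. Since $\E[e^{\ell_a}\mid\theta]=e^{p\|\theta\|^2/\rho}$, Markov's inequality gives
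\begin{equation}\label{eq:ell}
\Pr(\ell_a>p/200,\ \|\theta\|\le2)\le e^{-p/400}.
\end{equation}
By Fact~\ref{fact}, a guess independent of $\theta$ wins with probability at most $e^{-p/32}$.

\paragraph{Part (b).}
Fix a guess of player $a$ and substitute a fixed value for $\Pi$. Changing the density of $X_a$ from $\varphi_\theta$ to $\varphi_0$ shows that the probability that this guess wins and $\ell_a\le p/200$ is at most $e^{p/200-p/32}$. Sum over the $e^\eta$ values and the $g$ guesses, and use \eqref{eq:ell} and Fact~\ref{fact}.

\paragraph{Part (a), Step 1: the transcript says little about $\theta$.}
Write $\{\Pi=t\}=\prod_aS_a(t)$, and ignore values $t$ whose level set is null. Put $m_a(t|\theta)=\int_{S_a(t)}\varphi_\theta$, so that $\Pr(t|\theta)=\prod_am_a(t|\theta)$. With $\mu_a(t)=\E[Z_a\mid\Pi=t,\theta]$, we have
\[
\nabla_\theta\ln\Pr(t|\theta)=\sqrt{p/\rho}\,\sum_a\mu_a(t).
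\]
Fix $\theta$. The $Z_a$ remain independent given $\Pi$, so $\E\ip{\mu_a(\Pi)}{\mu_b(\Pi)}=\E\ip{Z_a}{Z_b}=0$ for $a\ne b$. Jensen's inequality gives
\[
e^{\|\mu_a(t)\|^2}\le\E\big[e^{\ip{\mu_a(t)}{Z_a}}\mid X_a\in S_a(t)\big]\le e^{\|\mu_a(t)\|^2/2}/m_a(t|\theta),
\]
and therefore $\sum_a\|\mu_a(t)\|^2\le2\ln(1/\Pr(t|\theta))$. The entropy of $\Pi$ is at most $\eta$, so $\E\|\nabla_\theta\ln\Pr(\Pi|\theta)\|^2\le2p\eta/\rho$. Apply Fact~\ref{fact}{\sf(ii)} to each $\Pr(t|\cdot)$ and sum over $t$. For $\imath=\ln(\Pr(\Pi|\theta)/\Pr(\Pi))$, this gives $\E\,\imath\le\eta/\rho$. The negative part of $\imath$ has mean at most $\E e^{-\imath}=1$. Hence
\begin{equation}\label{eq:info}
\Pr(\imath>p/200)\le200(\eta/\rho+1)/p\le0.05 .
\end{equation}

\paragraph{Step 2: no single private input helps.}
Let $r_a=\ln(m_a(\Pi|0)/m_a(\Pi|\theta))$. The product sets partition the input space, so
\[
\E[e^{r_a}\mid\theta]=\sum_tm_a(t|0)\prod_{b\ne a}m_b(t|\theta)=1,
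\]
and $\Pr(r_a>p/200)\le e^{-p/200}$. Consider a second law for $(\theta,\Pi,X_a)$: draw $\theta$ and $\Pi$ independently from their marginals, then draw $X_a$ from $\varphi_0$ conditioned on $S_a(\Pi)$. The true law has density $e^{\imath+\ell_a+r_a}$ with respect to it. Under the second law, the guesses of player $a$ are independent of $\theta$. Thus the probability that a given guess wins while $\imath,\ell_a,r_a\le p/200$ is at most $e^{3p/200-p/32}\le e^{-p/400}$.

The event in \eqref{eq:info} is common to all players. So they win with probability at most $0.05+\Pr(\|\theta\|>2)+3ge^{-p/400}\le0.1$. \qed

\subsection{From an Algorithm to a Guessing Game}\label{sec:red}
Our instances are random. The $h_j$ are uniform on the sphere. Each stage has a vector $\theta_j\sim\mathcal N(0,I_p/p)$ and Gaussian noise, from which its key and its hints are built. The $h_j$, the data of different stages, and the seed are independent. Each construction below specifies a \emph{valid} event of probability at least $0.99$. On this event, $\frac78\le\|\theta_j\|\le\frac98$ and $\|u_j-\theta_j\|\le\frac18$ for all $j$, and all local objectives have $\ell$-Lipschitz gradients for a deterministic $\ell\ge1$.

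We rescale each function $F$ to $10^4\ell\,F(x/(100\ell))$. This makes the local objectives $1$-smooth and multiplies gradients by $100$. With
\[
Q=\lfloor cK/\ell\rfloor,\qquad q=\lceil C\ln(nTK)\rceil,\qquad p=d-2-Qq\ge d/2,
\]
the initial gap is at most $K$, and two coordinates are spare. We describe points in the unscaled variables. By Lemma~\ref{lem:hard}{\sf(iii)}, $\|\nabla f\|\ge2$ wherever $z_Q<\frac14$.

Treat the outputs as queries at iteration $T+1$. The \emph{idealized run} of the algorithm keeps a counter $j$, initially $1$, which is not shown to the nodes. In each iteration the nodes first choose their queries. Then, as long as $j\le Q$ and some current query has $\ip{u_j}{\pi(y_0)}\ge\frac38$, the counter increases by one. Finally the queries are answered using $F_w^{[j]}$ in place of $F_w$. If the counter reaches $j$ at iteration $t_j$, then stage $j$ occupies iterations $t_j,\dots,t_{j+1}-1$.

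\begin{lemma}\label{lem:stage}
Let $Q\ge1$, and let the algorithm be $1$-accurate on all valid instances. Partition the nodes into players. Let $\beta$ bound the expectation of the number of bits sent between different players, counted only on the valid event. Then for some $j$, with probability at least $0.3$, the idealized run completes stage $j$ within $4T/Q$ iterations and with at most $40\beta/Q$ such bits.
\end{lemma}
\begin{proof}
The idealized run does not depend on $h_k$ while the counter is at most $k$. By Fact~\ref{fact}, except with probability $n(T+1)Qe^{-q/128}\le0.01$, every query answered with counter $j$ has $z_k<\frac18$ for all $k\ge j$. On this event and the valid event, Lemma~\ref{lem:hard}{\sf(iv)} and induction on time show that the real and idealized runs coincide. On the same events, if the counter ends below $Q+1$, all outputs have $\|\nabla f\|\ge2$. By accuracy and Markov's inequality, this happens with probability at most $1/4$. The probability of a valid instance with more than $10\beta$ counted bits is at most $0.1$.

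So with probability at least $0.6$, all $Q$ stages are completed within $T$ iterations and $10\beta$ bits. In that case at least $Q/2$ stages satisfy both stated bounds. Averaging over $j$ proves the lemma.
\end{proof}

\paragraph{The game.}
Take this $j$ and condition on all randomness except the data of stage $j$. This fixes the run until the counter reaches $j$; if it never does, the conditioning contributes no successes. From that moment, let each player simulate its nodes with answers from $F_w^{[j]}$, for $b=\lfloor4T/Q\rfloor$ iterations or until the run ends. The only unfixed data it needs are its own hints $w_j$.

Label each bit sent between players by its iteration and directed link, and list the bits in order of iteration, link and position. Let $\Pi$ consist of the first $\lfloor40\beta/Q\rfloor$ labeled bits, or all of them if there are fewer. The list also records who was silent before its cut-off. The event $\Pi=t$ says that each player, when fed the messages in $t$, behaves as $t$ prescribes up to the cut-off. It is therefore a product set. Counting lists gives
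\begin{equation}\label{eq:eta}
\eta\le(40\beta/Q)\ln(3n^2T).
\end{equation}
A player's guesses are the vectors $\pi(y_0)$ of its queries at iterations $t_j,\dots,t_j+b$, computed as if it had received only the bits in $\Pi$. There are at most $n(T+1)$ guesses. On the event in Lemma~\ref{lem:stage}, they include the query that ends the stage. That guess wins if $\|u_j-\theta_j\|\le\frac18$. Thus, averaged over the conditioning, \emph{the players win with probability at least $0.29$}.

\subsection{Completing the Proof of Theorem~\ref{thm:low}}
Here $\Bits$ denotes the worst case over admissible instances. It suffices to prove \eqref{eq:low} for each of its three terms separately.

\paragraph{The term $n$.}
Let $S$ be a set of $\lfloor n/2\rfloor$ nodes, and let $h$ be uniform on the sphere of $\R^d$. Give node $i$ the exact gradients of $R(x)-\frac n{|S|}\mathbf 1\{i\in S\}\ip h{\pi(x)}$, rescaled as above with $\ell=\cO(1)$. This instance is admissible since $K,G\ge C$. By \eqref{eq:pull} in Appendix~\ref{app:b}, $\|\nabla f(x)\|\ge2$ unless $\ip h{\pi(x)}\ge\frac12$. So a uniformly random node outside $S$ outputs such a point with probability at least $1/2$.

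Its output is a function of the seed and of the labeled bits it receives. The probability that it succeeds after receiving at most $k$ bits is thus at most $(3n^2T)^ke^{-d/8}$, which is at most $1/4$ for $k=cd/\ln(nT)$. Hence $\Bits\ge nk/8$.

\paragraph{The term $K\kappa$.}
Take the groups of Lemma~\ref{lem:groups} with $m=cG^2\ge2$. In each stage $j$, group $a$ receives $X_a=\theta_j+\sqrt{\rho/p}\,Z_a$. If $s\ge160000$, take $\rho=s/100$ and independent $Z_a$. Otherwise keep only two groups, which changes $r\mu s^{3/2}$ by a constant factor, and take $s=2$, $\rho=1600$ and $Z_2=-Z_1$.

Let $u_j=\frac1s\sum_aX_a$. A node in group $a$ has hint $w_j=X_a/(s\mu)$, and all other nodes have hint $0$. Each node gets exact gradients of its own $F_w$. The hints average to $u_j$, so the global objective is $F_u$. The vector $u_j-\theta_j$ is either zero or $\mathcal N(0,I_p/(100p))$. We include the bounds $\|X_a\|\le2\sqrt\rho$ in the valid event, which has probability at least $0.99$ by Fact~\ref{fact}.

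On the valid event, the hints have norm $\cO(1/(\mu\sqrt s))$, and their mean squared norm over the nodes is $\cO(1/\mu)=\cO(m)$. By Lemma~\ref{lem:hard}{\sf(ii)}, $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2=\cO(m)\le G^2$, which is Assumption~\ref{a:dis} with $B=1$. By Lemma~\ref{lem:hard}{\sf(i)} and $\mu\sqrt s\le1$, we may take $\ell=C/(\mu\sqrt s)$. Thus $Q=\lfloor cK\mu\sqrt s\rfloor$. If $Q=0$, then $Kr\mu s^{3/2}=\cO(rs)=\cO(n)$ by \eqref{eq:euler}, and the first term already gives the claim. Assume $Q\ge1$.

For $1\le k\le\lceil r/2\rceil$, let player $a$ consist of the nodes at distance less than $k$ from group $a$. These sets are disjoint. The other nodes form one more player, who is given an independent noisy copy of $\theta_j$ and ignores it. An edge between different players has an endpoint at distance exactly $k-1$ from the union of the groups. So each edge is counted for at most two values of $k$, and for some $k$ we may take $\beta=4\,\Bits/r$.

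The players win with probability above $0.1$. Lemma~\ref{lem:guess}, part {\sf(a)} for many groups and part {\sf(b)} for two, forces $\eta\ge csp$. By \eqref{eq:eta},
\[
\Bits\ge\frac{c\,rQsp}{\ln(nT)}\ge\frac{c\,dK\,r\mu s^{3/2}}{\ln(nT)}\ge\frac{c\,dK\kappa_m}{\ln n\,\ln(nT)} .
\]

\paragraph{The term $K^2\sigma_*^2/T$.}
Let $u_j=\theta_j$, and give every node the objective $F_u$. Then $\ell=\cO(1)$ and $Q\asymp K$. Each oracle call returns $\nabla F_w$ for fresh independent hints $w_j\sim\mathcal N(\theta_j,\nu I_p/p)$, where $\nu=c\sigma_*^2$; we may assume $\sigma_*>0$. The oracle is unbiased, and after rescaling its variance is at most $\sigma_*^2$ by Lemma~\ref{lem:hard}{\sf(ii)}.

In the two spare coordinates $x'$, add $G\ip{e_i}{x'}$ to the rescaled $f_i$, where $e_1,\dots,e_n$ are unit vectors with sum zero. Then $\|\nabla f_i\|^2=\|\nabla f\|^2+G^2$, so Assumptions~\ref{a:var} and~\ref{a:dis} hold. For $G=0$ all nodes are identical.

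If $b=0$, the guesses are independent of $\theta_j$ and cannot win with probability $0.29$. So $b\ge1$. Let each node be a player, and give it its $b$ hints in advance. Their deviations from their average are independent of the averages and of $\theta_j$, so we condition on these deviations too. What remains is a guessing game with independent noise and
\[
\rho=\nu/b\ge\nu Q/(4T).
\]
If $\rho\ge1600$, then Lemma~\ref{lem:guess}{\sf(a)} and \eqref{eq:eta}, with $\beta=\Bits$, give
\[
\Bits\ge\frac{c\,Q\rho p}{\ln(nT)}\ge\frac{c\,dK^2\sigma_*^2}{T\ln(nT)} .
\]
Every player sees the whole transcript, so this also holds if all strings are heard by all nodes. As $T\le cK\sigma^2$ implies $\rho\ge1600$, the last sentence of the theorem follows. If $\rho<1600$, then $K^2\sigma_*^2/T=\cO(K)$. The previous construction with two arbitrary groups of $\lfloor n/2\rfloor$ nodes and $r=1$ gives $\Bits\ge cdK/\ln(nT)$, which covers this case.

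Finally, merge all nodes into one player. Then $\eta=0$ and $\rho=\nu/(nb)$, so Lemma~\ref{lem:guess} forces $\nu/(nb)<1600$. Hence $T\ge bQ/4\ge cK\sigma_*^2/n$. Restoring the units completes the proof. \qed

\appendix
\section{Omitted Details from Sections~\ref{sec:main} and~\ref{sec:prelim}}\label{app:a}
\begin{proof}[Values of $\kappa_m$]
A spread triple has $s\le|U|$ and $r\le D$, and $(\V,1,\min\{m,n\})$ is spread. This gives the general statements.

Now let the graph be vertex-transitive, let $(U,r,s)$ be spread, and put $t=\lfloor(r-1)/2\rfloor$. By averaging over centers, some closed ball of radius $t$ contains at least $|U|V(t)/n$ nodes of $U$. These nodes are within distance $2t<r$ of each other, so $s\le n/V(t)$. This is the upper bound in \eqref{eq:trans}. Conversely, if $V(t)\le n/2$, then $(\V,t+1,\min\{m,n/V(t)\})$ is spread. If $V(t)>n/2$, the term in \eqref{eq:trans} is at most $\sqrt2(D+1)$. With $r_0$ as in the proof of Lemma~\ref{lem:sample}, any two closed balls of radius $r_0$ intersect, so $D\le2r_0\le2\kappa_m$.
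\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $S_1=S$. For each scale $r$, let $S_{2r}$ be a maximal $2r$-separated subset of $S_r$ containing $o$. The last of these sets is $\{o\}$. Join each node of $S_r\setminus S_{2r}$ to $S_{2r}$ by a path of length less than $2r$. The union of the paths has at most $\sum_r2r(N_r-1)$ edges, and all its nodes are within distance $\sum_r2r<4D$ of $o$ inside it. Take a breadth-first tree of this union. The last inequality of the proposition follows from \eqref{eq:euler}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
Going down, the root-mean-square error at depth $k$ satisfies $\varepsilon_{k+1}\le\varepsilon_k+\zeta(1+\|x\|+\varepsilon_k)$. So $\varepsilon_k\le((1+\zeta)^n-1)(1+\|x\|)\le2n\zeta(1+\|x\|)$. Going up, let $s_i$ be the root-mean-square norm of the vector sent by $i$. Then
\[
1+s_i\le1+\|y_i\|+(1+\zeta)\sum_{j\text{ child of }i}(1+s_j),
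\]
so $1+s_i\le(1+\zeta)^n\Sigma\le3\Sigma$. The final error is the sum of fewer than $n$ link errors, each of root-mean-square norm at most $3\zeta\Sigma$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:low}}\label{app:b}
\subsection{Proof of Lemma~\ref{lem:hard}}
We first show that, for a unit vector $e$ and $\gamma\ge\frac34$,
\begin{equation}\label{eq:pull}
\ip e{\pi(y)}\le\tfrac23\quad\Longrightarrow\quad\big\|\nabla R(y)-\gamma\nabla_y\ip e{\pi(y)}\big\|\ge\tfrac1{50}.
\end{equation}
This is clear at $y=0$. Otherwise let $t=\|y\|$, and let $\alpha$ be the angle between $e$ and $y$. The vector has radial component $(t-2)_+-\gamma(1+t^2)^{-3/2}\cos\alpha$ and tangential norm $a=\gamma(1+t^2)^{-1/2}\sin\alpha$.
\begin{itemize}
\item If $t\le2$, or if $t\le3$ and $\cos\alpha\le0$, its norm is at least $\gamma10^{-3/2}\ge\frac1{50}$.
\item If $t>3$ and $\cos\alpha\le0$, the radial component is at least $1$.
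\item If $t>2$ and $\cos\alpha>0$, the hypothesis gives $\cos\alpha\le\sqrt5/3$, so $\sin\alpha\ge\frac23$. For $t\le3$ this gives $a\ge1/(2\sqrt{10})$. For $t>3$ the radial component is at least $1-a$, so the norm is at least $\frac12$.
\end{itemize}

\paragraph{Parts (i) and (ii).}
Direct differentiation shows that $y\mapsto\ip w{\pi(y)}$ has value and gradient bounded by $\|w\|$, and Hessian bounded by $6\|w\|$. The function $R$ is half the squared distance to a ball, so $\nabla R$ is $1$-Lipschitz. The first two sums in \eqref{eq:F} are separable over blocks, so their gradients are $\cO(1)$-Lipschitz.

The function $A_j=\sum_{k\ge j}(z_k-\frac14)_+^3$ is twice continuously differentiable, with a bounded block-diagonal Hessian and $\|\nabla A_j\|^2\le9A_j$. Since $\chi$ vanishes beyond $\frac1{512}$, the gradient and Hessian of $\Theta_j$ are bounded by absolute constants. Moreover, $\Theta_j$ and these derivatives vanish outside the open set
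\[
O_j=\{z_{j-1}>\tfrac38,\ \ z_k<\tfrac38\text{ for all }k\ge j\},
\]
and the sets $O_j$ are pairwise disjoint. So at each point at most one term of the last sum in \eqref{eq:F} contributes to the value, gradient or Hessian. This gives the Lipschitz bound and {\sf(ii)}. Also $F_u(0)=0$ and $F_u\ge-C_0Q-4$.

\paragraph{Part (iii).}
Suppose first that $z_k\in[\frac14,\frac12]$ for some $k\ge1$. The derivative of the last sum in $F_u$ with respect to $z_k$ is bounded by an absolute constant that does not depend on $C_0$. As $\Phi'(z_k)\ge1$, for large $C_0$ the gradient in the block $y_k$ is $\nabla R(y_k)-\gamma\nabla z_k$ with $\gamma\ge1$. Now apply \eqref{eq:pull}.

Otherwise, let $j-1$ be the largest index with $z_{j-1}>\frac12$. Then $1\le j\le Q$ and $z_k<\frac14$ for all $k\ge j$. Near $x$, we have $\Theta_j=1$ and all other gates vanish. If $\ip{u_j}{\pi(y_0)}\ge\frac12$, apply \eqref{eq:pull} to the block $y_j$, with $\gamma=1+C_0\Phi'(z_j)$. If $\ip{u_j}{\pi(y_0)}<\frac12$, apply it to the block $y_0$, with $e=u_j/\|u_j\|$ and
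\[
\gamma=\|u_j\|\big(1+\Psi'(\ip{u_j}{\pi(y_0)})(1+z_j)\big)\ge\tfrac34 .
\]

\paragraph{Part (iv).}
The hypotheses define an open set. On it, $\Phi(z_k)$, $\Psi(z_k)$ and $(z_k-\frac14)_+$ vanish for $k\ge j$, as they do when $h_k=0$. So both functions have the same gates, and $\Theta_k=0$ for $k>j$. Finally, $\Psi(\ip{u_j}{\pi(y_0)})=0$, as it is when $u_j=0$. \qed

\subsection{Proof of Lemma~\ref{lem:groups}}
Let $(U,\bar r,\bar s)$ attain $\kappa_m$, and put $r=\lceil\bar r/(8\ln n)\rceil$. We first find clusters in $U$, at pairwise distance at least $r$, each with at most $|U|/\bar s$ nodes, and with at least $3|U|/4$ nodes in total. If $r=1$, take singletons.

If $r\ge2$, we use ball growing \cite{awerbuch}. Start with $W=U$ and pick $i\in W$. Let $W_k$ be the set of nodes of $W$ within distance $kr$ of $i$, and take the least $k\ge0$ with $|W_{k+1}|\le\frac43|W_k|$. Then $k\le\log_{4/3}n\le4\ln n$ and $r<\bar r/(4\ln n)$. So $kr<\bar r$, which gives $|W_k|\le|U|/\bar s$. Make $W_k$ a cluster, delete $W_{k+1}$ from $W$, and repeat until $W$ is empty. These clusters have the required properties.

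Each cluster with at least $|U|/(4\bar s)$ nodes becomes a group. Merge the smaller clusters greedily, closing a group as soon as it reaches that size. Every group has at most $|U|/\bar s$ nodes, and fewer than $|U|/(4\bar s)$ clustered nodes are left over. The number of groups is therefore $s>(3\bar s-1)/4$, so $s\ge\max\{2,\bar s/2\}$. Trim every group to $\mu n=\lceil|U|/(4\bar s)\rceil$ nodes. Then $\mu\ge|U|/(4n\bar s)\ge1/(4m)$, and
\[
r\mu s^{3/2}\ge\frac{\bar r}{8\ln n}\cdot\frac{|U|}{4n\bar s}\cdot\Big(\frac{\bar s}2\Big)^{3/2}\ge\frac{\kappa_m}{91\ln n}.
\]
This proves the lemma. \qed

\end{document}
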